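\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\OPT}{OPT}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Restore}{\textsc{FEFx-Restoration}}
\newcommand{\LocalOpt}{\textsc{LocalOpt}}

\title{\bf Restoring Feasible EFX without Harming Any Agent\\ Is PLS-Complete under Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

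\begin{abstract}
We consider the allocation of indivisible goods to agents with additive valuations, where bundles are constrained and leftover goods go to a charity. The existence proof for feasible envy-freeness up to any good (FEFx) shows that every allocation that is FEFx between agents can be made FEFx towards the charity as well, without lowering any utility. For FEF1 and approximate FEFx, this can be done efficiently under generalized assignment constraints. We prove that for exact FEFx the task is PLS-complete, even if the only constraint is that each agent receives at most $k$ goods, where $k$ and the number of agents are part of the input. The hardness persists when the given allocation was FEFx until a single new good arrived, and when every agent may lose an inverse-polynomial fraction of her utility. We also construct starting allocations from which every sequence of single-agent updates that preserves FEFx between agents and harms nobody needs exponentially many steps to reach FEFx. Our results concern a given starting allocation; the complexity of computing some FEFx allocation from scratch under matroid constraints remains open.
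\end{abstract}

\section{Introduction}

When indivisible goods are shared among several agents, there is often a limit on what one agent may receive. A student can enroll in only so many courses, and a reviewer can handle only so many papers. Some goods may then have to stay unallocated, and it is customary to say that they go to a \emph{charity} \citep{chaudhury2021charity,wu2021budget}. Moreover, allocations are often revised after they are made. If a further seat becomes available in a course, the assignment may have to change in order to remain fair, and the students will expect that none of them ends up worse off.

A demanding notion of fairness for such settings is \emph{feasible envy-freeness up to any good (FEFx)}, the constrained counterpart of EFX \citep{caragiannis2019unreasonable}. It requires that no agent prefers to her own bundle a proper subset of another bundle, or of the charity, that she could feasibly hold. \citet{barman2023gap} proved that FEFx allocations exist under generalized assignment constraints and under matroid constraints. Following \citet{chaudhury2021charity}, they repeatedly find a minimal envied subset of the charity and give it to an agent who envies it, in exchange for her current bundle. This procedure may start from any allocation that is FEFx between agents, and it never lowers a utility. It therefore shows that FEFx can always be \emph{restored} without harming anyone, for example after a new good arrives. However, the known bound on the number of exchanges is only pseudo-polynomial.

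For the weaker notion of feasible envy-freeness up to one good (FEF1), this obstacle was recently overcome. Building on \citet{hu2026ef1}, \citet{lim2026fef1} showed that a suitable exchange procedure changes each bundle only $O(m^2)$ times, where $m$ is the number of goods. Their analysis does not depend on the starting allocation, and it also yields $(1-\eta)$-FEFx with a number of exchanges polynomial in $1/\eta$. Under generalized assignment constraints one cannot hope for $\eta=0$, because computing an FEFx allocation is NP-hard \citep{barman2023gap,lim2026fef1}. That hardness comes from the knapsack problem faced by a single agent, and so it says nothing about matroid constraints, where a best feasible subset is found greedily. Is there a rule for choosing the exchanges that reaches exact FEFx quickly when optimization is easy? If there is none, can FEFx be restored efficiently in some other way?

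We answer the first question negatively. The answer to the second is negative as well, unless every problem in the class PLS of local search problems can be solved in polynomial time. Both answers hold for additive valuations and for the constraint that every agent receives at most $k$ goods.

\subsection{Our Results}

We define the model in Section~\ref{sec:prelim}. In the problem \Restore{}, we are given an allocation that is FEFx between agents, and we must find an FEFx allocation in which no agent has a lower utility. The goods may be redistributed arbitrarily, and a solution always exists.

In Section~\ref{sec:hardness}, we prove that \Restore{} is PLS-complete under a common cardinality constraint, with the bound $k$ and the number of agents as part of the input (Theorem~\ref{thm:main}). This constraint is both a uniform matroid and a budget constraint with unit sizes and equal budgets. The hardness holds even if the given allocation fails to be FEFx only because one good has been added to the charity. It also holds if every agent may lose an $m^{-\xi}$ fraction of her utility, for any fixed $\xi>0$. Thus an inverse-polynomial slack in fairness makes the problem easy, whereas the same slack in the utility guarantee does not.

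The reduction has to deal with three difficulties. First, a bundle taken from the charity shares no good with the bundle that it replaces, so an agent cannot change one bit of her state and keep the others. Second, every exchange must raise an additive utility, so even an agent who represents a single gate of a circuit has to keep track of the global objective. Third, a solution need not be reachable by exchanges, so we must control all allocations that meet the utility guarantee. We use the cardinality bound to build switches: an agent takes certain goods exactly when better ones are unavailable. A periodic schedule of such switches evaluates the circuits of a local search problem, keeps checking the results, and writes the current objective value into the bundle of every agent who takes part.

In Section~\ref{sec:consequences}, we derive a lower bound that needs no complexity assumption. From suitable starting allocations, every sequence of single-agent updates that preserves FEFx between agents and the initial utility guarantee takes exponentially many steps to reach FEFx (Theorem~\ref{thm:long}). This covers every rule for choosing minimal envied subsets. We also show that the polynomial dependence on $1/\eta$ in restoring $(1-\eta)$-FEFx cannot be made polylogarithmic unless PLS is tractable (Corollary~\ref{cor:accuracy}), and we extend PLS-completeness to broader classes of constraints (Corollary~\ref{cor:classes}). Table~\ref{tab:results} gives a summary.

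\citet{barman2023gap} asked whether an FEFx allocation can be computed in polynomial time under matroid constraints, and \citet{lim2026fef1} repeated the question. We do not settle it, because it prescribes no starting allocation. Our results show that, unless PLS is tractable, an algorithm for it cannot share a basic property of the algorithms in those papers: that they work from every allocation that is FEFx between agents without lowering any utility.

\begin{table}[t]
\caption{Restoring fairness without lowering any utility, starting from an allocation that is FEFx between agents. Valuations are additive. The first three rows are obtained by running the cited algorithms from the given allocation.}
\label{tab:results}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}l l X l@{}}
\toprule
Notion & Constraints & Computation & Reference\\
\midrule
FEF1 & Generalized assignment & Strongly polynomial & \citet{lim2026fef1}\\
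$(1-\eta)$-FEFx & Generalized assignment & Polynomial in $n$, $m$, and $1/\eta$ & \citet{lim2026fef1}\\
FEFx & Generalized assignment & Pseudo-polynomial & \citet{barman2023gap}\\
\midrule
FEFx & At most $k$ goods each & PLS-complete & Theorem~\ref{thm:main}\\
FEFx & At most $k$ goods each & May need exponentially many single-agent updates & Theorem~\ref{thm:long}\\
\bottomrule
\end{tabularx}
\end{center}
\end{table}

\subsection{Related Work}

\citet{suksompong2021constraints} surveys fair division under constraints. Cardinality, matroid, and budget constraints were studied by \citet{biswas2018cardinality}, \citet{dror2021matroid}, and \citet{wu2021budget}, respectively.

For complete EFX allocations between two agents with identical submodular valuations, \citet{plaut2020almost} proved an exponential query lower bound, and \citet{goldberg2023frontier} proved PLS-completeness. There, the hard local search problem is encoded in the valuation itself, and the latter authors showed that the two-agent problem becomes easy for gross substitutes. In our instances an agent simply adds up her $k$ best goods in a set, so the hardness must arise from the interaction of many agents. In a different model, \citet{aziz2026siblings} proved PLS-completeness for a problem of fair matching with siblings and initial enrollments.

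Several works ask for fairness without loss of utility. \citet{chaudhury2024three} showed that a partial EFX allocation cannot always be turned into a complete one in this way, even for three additive agents. \citet{hosseini2026efr} gave strongly polynomial algorithms for the corresponding task under envy-freeness up to a random good, for three agents or two valuation types. \citet{huang2026online} studied the maintenance of fairness and of the agents' values as goods arrive online.

The class PLS, and the method of proving hardness by letting local improvements evaluate a circuit, are due to \citet{johnson1988easy}. \citet{schaffer1991simple} used reductions of this kind to obtain exponential lower bounds for all pivoting rules, as we do in Section~\ref{sec:consequences}. We also use the observation that under EFX, the holder of an envied good can hold nothing else, which underlies the gadgets for EFX orientations of \citet{christodoulou2023graphs}.

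\section{Preliminaries}
\label{sec:prelim}

There are $n$ agents and a set $M$ of $m$ goods. Agent $i$ has a nonnegative integer value $v_i(g)$, written in binary, for each good $g$, and $v_i(Y):=\sum_{g\in Y}v_i(g)$. Her \emph{feasible} bundles form a nonempty family $\F_i$ that is closed under taking subsets, and $\OPT_i(D)$ denotes her largest value for a feasible subset of $D$. Under \emph{generalized assignment constraints}, each agent has a budget and her own size for each good, and a bundle is feasible if its total size is within her budget. Under a \emph{common cardinality constraint}, a bundle is feasible if it has at most $k$ goods.

An \emph{allocation} $\cA$ gives pairwise disjoint feasible bundles $A_i$ to the agents, and the remaining goods form the \emph{charity}. The \emph{targets} of an agent are the other agents' bundles and the charity.

\begin{definition}[FEFx and FEF1]
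An allocation is \emph{$(1-\eta)$-FEFx} if $v_i(A_i)\ge(1-\eta)\,v_i(Y)$ whenever $Y\in\F_i$ is a proper subset of a target of agent $i$. For $\eta=0$, it is called \emph{FEFx}. It is \emph{FEF1} if $v_i(A_i)\ge v_i(Y)-\max_{g\in Y}v_i(g)$ whenever $Y\in\F_i$ is a nonempty subset of a target of $i$. A notion holds \emph{between agents} if its condition holds for all targets except possibly the charity.
\end{definition}

\begin{definition}[\Restore{}]
An allocation $\cA$ \emph{dominates} an allocation $\cX$ if $v_i(A_i)\ge v_i(X_i)$ for every agent $i$. In \Restore{}, we are given an instance and an allocation $\cX$ that is FEFx between agents, and we must find an FEFx allocation that dominates $\cX$.
\end{definition}

A search problem \emph{reduces} to another if instances of the first can be mapped to instances of the second, and all solutions mapped back, in polynomial time. The class PLS consists of the total search problems that reduce to a local search problem in which an initial solution, the feasibility and value of a solution, and a better neighbor (if there is one) can be computed in polynomial time. We use the following standard PLS-complete problem, called \LocalOpt{} \citep{johnson1988easy,daskalakis2011continuous}: given Boolean circuits $\sigma:\{0,1\}^d\to\{0,1\}^d$ and $p:\{0,1\}^d\to\{0,\dots,2^d-1\}$, find a \emph{local optimum}, i.e., a string $x$ with $p(\sigma(x))\le p(x)$.

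The next proposition is the exchange argument of \citet{chaudhury2021charity} and \citet{barman2023gap}.

\begin{proposition}
\label{prop:member}
If feasibility can be tested and each $\OPT_i$ can be evaluated in polynomial time, then \Restore{} is in PLS.
\end{proposition}

\begin{proof}
We search over the allocations that dominate $\cX$ and are FEFx between agents, starting from $\cX$ and maximizing the sum of the utilities. These allocations are recognized by evaluating $\OPT_i(A_j\setminus\{g\})$ for all $i\ne j$ and $g\in A_j$. Call a set $Y$ envied if $\OPT_i(Y)>v_i(A_i)$ for some $i$. If the charity is not envied, the allocation is FEFx. Otherwise, delete goods from the charity one at a time until a minimal envied set $Y$ remains. By minimality, $Y$ is feasible for an agent who envies it, and replacing her bundle by $Y$ preserves FEFx between agents. This is a better neighbor.
\end{proof}

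For comparison, the analysis of \citet[Section~3]{lim2026fef1} applies when their algorithm is started from $\cX$; they use a nonempty starting allocation themselves in their Section~5. Under generalized assignment constraints, it yields an allocation that dominates $\cX$ and is FEF1 and $(1-\eta)$-FEFx, using $O(n^2(m^5+m^3/\eta^2))$ arithmetic operations.

\section{Hardness of Restoring FEFx}
\label{sec:hardness}

This section is devoted to the following theorem.

\begin{theorem}
\label{thm:main}
For additive valuations and a common cardinality constraint, with $n$ and $k$ part of the input, \Restore{} is PLS-complete. For every fixed $\xi>0$, it remains PLS-hard when both of the following changes are made:
\begin{enumerate}
\item[(i)] the charity of $\cX$ is guaranteed to contain a good $g^*$ such that $\cX$ is FEFx in the instance without $g^*$;
\item[(ii)] the FEFx allocation $\cA$ to be found need only satisfy $v_i(A_i)\ge(1-m^{-\xi})\,v_i(X_i)$ for every agent $i$.
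\end{enumerate}
\end{theorem}

We first show that additional agents can forbid prescribed combinations of goods (Section~\ref{sec:systems}). We then encode \LocalOpt{} using such combinations (Section~\ref{sec:construction}), determine all allocations that avoid them (Section~\ref{sec:structure}), and show that in each of these allocations some agent envies the charity unless a local optimum can be read off (Section~\ref{sec:progress}).

\subsection{Forbidden Sets}
\label{sec:systems}

\begin{definition}[System]
A \emph{system} consists of agents, goods, positive integers $k$ and $\theta$, and a list of nonempty \emph{forbidden sets}, each having fewer than $k$ goods. Each agent has a set of \emph{relevant} goods, and assigns to each of them a \emph{weight} in $\{0,\dots,\theta\}$ and an integer \emph{score}. A set is \emph{acceptable} to her if it consists of exactly $k$ relevant goods, has total weight at least $\theta$, and contains no forbidden set.

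A \emph{configuration} gives pairwise disjoint acceptable bundles to the agents, and the goods that nobody holds are \emph{free}. The system is \emph{safe} if there is no configuration in which all goods of a forbidden set are free.
\end{definition}

\begin{lemma}
\label{lem:watchers}
Consider a safe system and a configuration $\cX^0$ in which every bundle has weight exactly $\theta$, and let $\varepsilon:=1/(6k^2\theta)$. In polynomial time, we can add agents and goods and define additive valuations and an allocation $\cX$ extending $\cX^0$, so that the following hold under the cardinality bound $k$.
\begin{enumerate}
\item[(a)] For an agent $i$ of the system, every feasible set worth at least $(1-\varepsilon)v_i(X_i)$ consists of $k$ relevant goods of total weight at least $\theta$. Among sets of $k$ relevant goods of weight $\theta$, a higher score means a higher value.
\item[(b)] The allocation $\cX$ is FEFx between agents, its charity consists of the free goods of $\cX^0$, and no added agent prefers a subset of this charity to her bundle.
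\item[(c)] If $\cA$ is FEFx between agents and $v_i(A_i)\ge(1-\varepsilon)v_i(X_i)$ for all $i$, then $\cA$ induces a configuration of the system, and the charity of $\cA$ consists of its free goods.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be a positive integer that is at least $4k$ times the absolute value of every score. An agent $i$ of the system values a relevant good of weight $w$ and score $\phi$ at $Z(k\theta+w)+\phi$. Thus $v_i(X_i)$ is within $Z/4$ of $Z(k^2\theta+\theta)$.

For each forbidden set $F$, we add two \emph{watchers}, and for each watcher, one \emph{guard}. A watcher values each good of $F$ at $2$ and a new good, her \emph{prize}, at $2|F|-1$. Her guard values this prize at $k+1$, and $k$ new goods of her own at $1$ each. All values not mentioned are zero. In $\cX$, each watcher holds her prize and each guard holds her $k$ goods.

(a) A set with fewer than $k$ relevant goods is worth at most $Z(k^2-1)\theta+Z/4$. A set of $k$ relevant goods of weight less than $\theta$ is worth at most $Z(k^2\theta+\theta-1)+Z/4$. In both cases, the loss relative to $X_i$ is at least $Z/2$, which exceeds $\varepsilon v_i(X_i)$. The statement about scores is immediate.

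(b) A proper subset of a bundle has fewer than $k$ goods, so by (a), no agent of the system prefers it. No bundle contains a forbidden set, and by safety neither does the charity, so a watcher of $F$ values every target at most $2|F|-2$. The only target that a guard values positively is the singleton bundle of her watcher.

(c) Consider a watcher of $F$ who does not hold all of $F$. Since $\varepsilon<1/(2k)$, she must hold her prize. Her guard must then hold exactly her own $k$ goods, and so has utility $k$. As the guard values the prize at $k+1$, FEFx between agents forces the watcher to hold nothing but the prize. Consequently, no bundle has $F$ as a proper subset.

For each $F$, this argument applies to at least one of its two watchers. By (a), each agent of the system holds $k$ relevant goods of weight at least $\theta$, and since $|F|<k$, her bundle does not contain $F$. Hence $\cA$ induces a configuration. By safety, every forbidden set meets a bundle of this configuration, so no watcher holds her entire forbidden set. The argument above therefore applies to every watcher, and all added agents hold the same bundles as in $\cX$.
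\end{proof}

\subsection{The Construction}
\label{sec:construction}

Fix an instance $(\sigma,p)$ of \LocalOpt{}, where we may assume that $d\ge2$. In our system, every agent alternates between two \emph{modes}, called \emph{rest} and \emph{work}. There are four kinds of agents. \emph{Clocks} determine when the others change modes. A resting \emph{hub} stores the inputs of a gate. Working \emph{keepers} erase the content of a hub. A working \emph{door} holds certain goods if and only if a hub has a certain output; doors are used both to write values and to check them. Agents other than clocks are called \emph{ordinary}.

\paragraph{Layers.}
We use gates that have two inputs, possibly the same one twice, and compute an arbitrary Boolean function. We arrange eight \emph{layers} of $J$ gates each in a cycle. The first $d$ gates of layer $\ell$ output a string $x^\ell$. Each of them takes both inputs from one gate of layer $\ell-1$ and outputs its first input. They are wired to copy $\sigma(x^{\ell-1})$ if $\ell$ is divisible by $8$, and $x^{\ell-1}$ otherwise. The remaining gates of the layer, listed in topological order, compute $\sigma(x^\ell)$, $p(x^\ell)$, and $p(\sigma(x^\ell))$. If $\lfloor\ell/8\rfloor=\lambda$, we say that the gates for $p(x^\ell)$ \emph{display index $\lambda-1$}, and that those for $p(\sigma(x^\ell))$ \emph{display index $\lambda$}.

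Let $L:=10(7J+1)$ and $T:=8L$. The schedule consists of integer \emph{stages} and has period $T$. For a stage $a$, let
\[
\ell(a):=\lfloor a/L\rfloor-1\qquad\text{and}\qquad\lambda(a):=\lfloor\ell(a)/8\rfloor .
\]
The function $\lambda$ is nondecreasing, and $\lambda(a+T)=\lambda(a)+1$. We name stages, layers, and indices by integers, with the understanding that simultaneously adding $T$ to all stages, $8$ to all layers, and $1$ to all indices names the same objects.

\paragraph{Agents.}
There is one clock for each stage modulo $T$. Each gate is represented by seven hubs, its \emph{copies}. We list the $7J$ hubs of layer $\ell$ gate by gate, and give them the \emph{bases} $\ell L+10,\ \ell L+20,\ \dots,\ (\ell+1)L-10$ in this order. Each hub has four keepers and nine \emph{filters}: seven \emph{bulk} filters, an \emph{early} filter, and a \emph{late} filter. A filter consists of two \emph{outer} doors and two \emph{inner} doors. Finally, there is an \emph{early} and a \emph{late} \emph{counter door} for each tuple $(\gamma,j,c,e)$, where $\gamma$ is a stage modulo $T$, $0\le j<d$, and $c,e\in\{0,1\}$.

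\begin{table}[t]
\caption{The intervals of the agents. For a filter, the table gives the interval of its outer doors; that of its inner doors starts one stage later and ends one stage earlier.}
\label{tab:intervals}
\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Agent or filter & Interval $[a,b]$\\
\midrule
Clock $t$ & $[t-1,\ t+1]$\\
Hub with base $s$ in layer $\ell$ & $[s,\ s+6]$\\
\quad its keepers & $[s-1,\ s+3]$\\
\quad its bulk filters & $[s+4,\ s+8]$\\
\quad its early filter & $[s+4,\ (\ell+4)L]$\\
\quad its late filter & $[(\ell+3)L,\ (\ell+7)L]$\\
Early counter door $(\gamma,j,c,e)$ & $[\gamma,\ \gamma+4L+c]$\\
Late counter door $(\gamma,j,c,e)$ & $[\gamma+4L+c,\ \gamma+T]$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Every agent has an \emph{interval} $[a,b]$, given in Table~\ref{tab:intervals}, during which she is meant to work. Her \emph{midpoint} is $\lfloor(a+b)/2\rfloor$. All intervals satisfy
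\begin{equation}
\label{eq:length}
2\le b-a\le 4L+1,\qquad\text{and hence}\qquad(\ell(a)+1)L\le a<b\le(\ell(a)+6)L .
\end{equation}

\paragraph{Control goods.}
We declare certain pairs of modes to be in \emph{conflict}. The work mode of clock $t$ conflicts with
\begin{itemize}
\item the work mode of every clock other than $t-1$, $t$, and $t+1$;
\item the work mode of every ordinary agent with $t\notin[a,b]$ modulo $T$;
\item the rest mode of every ordinary agent with $a<t<b$ modulo $T$, except that the keepers of a hub with base $s$ have no such conflict with clock $s$.
\end{itemize}
Each mode has a \emph{control set}. For each conflict, we create one good and put it into the control sets of both modes. Each control set also contains a private good, its \emph{key}, and some private \emph{padding} goods, whose number is fixed below. In addition, there are $T-1$ \emph{tokens}, shared by the clocks, and four \emph{permits} for each hub.

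\paragraph{Registers.}
A \emph{register} has a set of \emph{ports} and a set of \emph{labels}, and contains one good for each pair of a port and a label. The goods with a given label form a \emph{class}.

Every agent owns $d$ \emph{counter registers}, numbered $0,\dots,d-1$, each with ports $\{0,1\}$ and labels $\{0,1\}$. By holding one class of each, she \emph{stores} the number whose binary digits are the chosen labels.

Every hub also owns a \emph{main register} with labels $\{0,1\}^2$. If she holds the class $z$, we call $z$ her \emph{label}, and the value of her gate on the input pair $z$ her \emph{output}. Each of her keepers is associated with a different class. The ports of the main register are split into sets $Q_0,Q_1,\dots,Q_7$, where $|Q_0|=1$ and the other sets have a size $q$ to be chosen below.

\paragraph{Inputs and pools.}
Each agent has a set of \emph{inputs}. To begin with, for each $j$, she \emph{reads} the four goods of one port of the first copy of the gate in layer $\ell(a)$ that displays bit $j$ of index $\lambda(a)$. We call these goods her \emph{counter inputs}. The inputs of a keeper also include her associated class, although we do not count this as reading. Doors read further goods, as follows.

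A door has a \emph{source} hub, a \emph{bit} $e$, a \emph{size} $\rho\ge1$, and a set of goods called her \emph{pool}. Let $U$ be the set of labels for which the output of the source differs from $e$. The door is \emph{closed} if the label of the source is in $U$, and \emph{open} otherwise. In $\rho+1$ ports of the source, she reads the goods with labels in $U$. In one of these ports, she also reads the goods with labels outside $U$, which are her \emph{heavy} inputs. Of the goods read in this way, a resting source holds $\rho+1$ non-heavy goods if the door is closed, and one heavy good if she is open. A closed door will therefore have room for $\rho$ more goods than an open one, and she will take them from her pool.

The parameters of the doors are as follows.
\begin{itemize}
\item Each filter of a hub $h$ has a set $Q$ of ports of her main register and two source hubs, which are copies of the first and the second input gate of $h$. For $1\le r\le7$, the $r$th bulk filter has the ports $Q_r$ and uses the $r$th copies. The early filter has the port in $Q_0$, the late filter has one port of $Q_1$, and both use the first copies.

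For each $e\in\{0,1\}$, one outer door has the second source, bit $e$, and size $2|Q|$, and her pool consists of the goods of $Q$ labeled $(0,e)$ or $(1,e)$. One inner door has the first source, bit $e$, and size $|Q|$, and her pool consists of the goods of $Q$ labeled $(e,0)$ or $(e,1)$.

\item The pool of a counter door $(\gamma,j,c,e)$ consists of the goods with port $c$ and label $e$ in the $j$th counter registers of all agents with midpoint $\gamma$; these agents include clock $\gamma$. Her size is the size of her pool, and her bit is $e$. If her interval starts at $a$, her source is the first copy of the gate in layer $\ell(a)$ that displays bit $j$ of index $\lambda(\gamma)$. This gate exists because $\lambda(a)\in\{\lambda(\gamma),\lambda(\gamma)+1\}$.
\end{itemize}
If $s$ is the base of a hub, we call clock $s$ a \emph{base clock}, and her pool consists of the four permits of that hub. No other agent has a pool.

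It remains to choose the ports that are read. Each hub has $7q-1$ ports that belong to neither her early nor her late filter, and only these are read. The four doors of a bulk filter need $2(2q+1)+2(q+1)=6q+4$ distinct ports of their sources in total. Each hub sets aside $6q+4$ ports for this purpose, to be shared by all bulk filters of which she is a source. These filters belong to different hubs, so their intervals are disjoint. Every other use of a port for reading is exclusive. The total number of these other uses does not depend on $q$, and we let $q$ be this number plus $5$, so that there are enough ports.

An agent's own registers, her inputs, and her pool are pairwise disjoint. Indeed, a hub of layer $\ell$, her keepers, and the doors of her filters read only from layers $\ell-1$ and $\ell+2$ and from earlier hubs of layer $\ell$. Also, the midpoint of a counter door $(\gamma,j,c,e)$ is not $\gamma$. Moreover, if an agent with interval $[a,b]$ reads from a hub with base $s$, then
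\begin{equation}
\label{eq:quiet}
s+8<a<b<s+T-1 .
\end{equation}
For a hub in layer $\ell(a)$, this follows from~\eqref{eq:length}. For a source of a filter of a hub with base $s'$ in layer $\ell$, it follows from $(\ell-1)L+10\le s\le s'-10$ and $[a,b]\subseteq[s'+4,(\ell+7)L]$.

\paragraph{Standard bundles and weights.}
The goods relevant to an agent are those in her two control sets, her registers, her inputs, and her pool. In addition, the tokens are relevant to the clocks, and the permits of a hub are relevant to her keepers. The following bundles are called \emph{standard}.
\begin{itemize}
\item For the rest mode: its control set and one class of each of her registers, together with one token if she is a clock, and one permit if she is a keeper.
\item For the work mode, given the labels of the hubs from which she reads: its control set, and all her inputs except the goods read from a hub that bear this hub's label. A closed door also has $\rho$ goods from her pool, and a base clock has three.
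\end{itemize}
By the remark on closed doors, all standard bundles of a mode have the same size. We choose $k$ and the numbers of padding goods so that this size is $k$ for every mode.

An agent assigns weight $0$ to her pool and to permits, weight $\rho+1$ to her heavy inputs, and weight $1$ to her other inputs and to the goods of her registers. Let $H$ exceed, for every agent, the total weight of her inputs and registers. Tokens have weight $H$, and control goods other than keys have weight $2H$. All standard bundles of a mode then have the same weight, since one heavy input weighs as much as $\rho+1$ other inputs. We let $\theta:=2Hk+1$ and choose the weight of each key so that all standard bundles have weight $\theta$.

\paragraph{Scores.}
Consider an agent with interval $[a,b]$ and midpoint $\gamma$. The two goods labeled $1$ in her $j$th counter register have score $2^j$ each. Her counter input for bit $j$ with label $z$ has score $-2^{j+1}f_j(z)$, where $f_j$ is the function of the gate from which it is read. The key of her work mode has score $\sum_j\sum_z2^{j+1}f_j(z)$. Her other scores are zero. Finally, we add a \emph{bonus} of $1$ to the score of her rest key if $\lambda(\gamma)=\lambda(a)$, and to that of her work key if $\lambda(\gamma)=\lambda(a)+1$.

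Apart from the bonus, the score of a standard bundle is thus twice the number that she stores (in the rest mode), or twice the number output by the hubs of her counter inputs (in the work mode).

\paragraph{Forbidden sets.}
Every pair of tokens is forbidden. In addition, the following sets are forbidden for each agent:
\begin{enumerate}
\item[(F1)] the key of one of her modes, with any good from the control set of her other mode;
\item[(F2)] the control set of her rest mode, with any one of her inputs;
\item[(F3)] the control set of her work mode, with any one good of her registers or, if she is a clock, any one token;
\item[(F4)] the control set of her rest mode, with any one token if she is a clock, and with any two differently labeled goods from one of her registers.
\end{enumerate}
A standard bundle has at least $2d\ge4$ goods from the agent's registers or inputs, so every forbidden set has fewer than $k$ goods. No standard bundle contains a forbidden set; note that each set in (F1)--(F4) includes a key of the agent for whom it is defined. The system can be built in polynomial time, and $k$ and $\theta$ are polynomially bounded.

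\subsection{The Structure of Configurations}
\label{sec:structure}

\begin{lemma}
\label{lem:modes}
A set acceptable to an agent contains the entire control set of one of her modes, and no control good of the other. It contains one token if this mode is the rest mode of a clock, and no token otherwise.
\end{lemma}

\begin{proof}
Any $k$ goods other than keys weigh at most $2Hk<\theta$, so the set contains the key of some mode. By (F1), it contains no control good of the other mode. It has at most one token, so its goods outside the control set weigh less than $2H$ in total. If it lacked a control good of the mode, it would weigh less than the control set alone, and hence less than $\theta$. For the rest mode of a clock, a set without a token weighs less than the control set plus $H$, which is at most $\theta$. For the work mode of a clock, (F3) excludes tokens, and tokens are irrelevant to ordinary agents.
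\end{proof}

For the rest of this subsection, fix a configuration. By Lemma~\ref{lem:modes}, every agent either rests or works, and no two agents are in conflicting modes. Since there are only $T-1$ tokens, some clock works. Hence either a single clock $t$ works, or exactly two consecutive clocks $t$ and $t+1$ do. We define the \emph{time} $\tau$ to be $t$ in the first case and $t+\frac12$ in the second. No token is free in the first case, and exactly one is free in the second.

The conflicts imply that an agent rests if $b<\tau<a+T$ and works if $a<\tau<b$. The only exception is that a keeper of a hub with base $s$ may still rest while $\tau\le s$.

Call an agent \emph{enabled} if the control set of the mode that she is not in is free and, in case she is a working clock, a token is free. From the conflicts we also obtain the following.
\begin{itemize}
\item An ordinary agent other than a keeper is enabled if and only if $\tau\in\{a,b\}$.
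\item A keeper is enabled if and only if $s-1\le\tau\le s$ or $\tau=s+3$.
\item A working clock $t$ is enabled if and only if $\tau=t\pm\frac12$. A resting clock $t$ is enabled only if $\tau=t\pm1$.
\end{itemize}
In particular, an enabled agent with midpoint $\gamma$ satisfies $0<|\tau-\gamma|\le2L+1$.

\begin{lemma}
\label{lem:standard}
Every agent holds a standard bundle.
\end{lemma}

\begin{proof}
A resting agent holds no input by (F2), and goods of at most one class of each of her registers by (F4). Pools and permits have weight zero, so she reaches weight $\theta$ only by holding an entire class of each register. Together with her control set and her token, if any, this makes $k$ goods, unless she is a keeper. A keeper has one more good, which can only be a permit.

A working agent has $\tau\in[a,b]$. By~\eqref{eq:quiet}, every hub from which she reads is resting, and therefore holds an entire class. So the only inputs available to her are those of a standard bundle. By (F3), she holds no good of her own registers. Since all inputs have positive weight, she needs every input of the standard bundle to reach weight $\theta$. Any remaining places in her bundle can be filled only from her pool.
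\end{proof}

In particular, a resting agent holds no good of another agent's register. Next, we show that the hubs evaluate the circuit.

\begin{lemma}
\label{lem:filter}
Suppose that all four doors of a filter work, and let $\alpha$ and $\beta$ be the outputs of its first and second source. Then, in the ports of the filter, its doors hold exactly the goods whose label is not $(\alpha,\beta)$.

Consequently, if a hub with base $s$ in layer $\ell$ rests and $s+6\le\tau\le(\ell+6)L$, then her label is the pair of outputs of the first copies of her input gates.
\end{lemma}

\begin{proof}
The closed outer door holds her entire pool, i.e., the goods labeled $(0,1-\beta)$ or $(1,1-\beta)$. The closed inner door holds $|Q|$ goods whose labels have first coordinate $1-\alpha$, and only the $|Q|$ goods labeled $(1-\alpha,\beta)$ are left for her. The open doors hold no goods from their pools.

For the second statement, all doors of the early filter work if $s+5<\tau<(\ell+4)L-1$, and all doors of the late filter work if $(\ell+3)L+1<\tau<(\ell+7)L-1$. One of these conditions holds. The hub holds an entire class, so she holds the one remaining good in the port of that filter.
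\end{proof}

Call layer $\ell$ \emph{current} if $(\ell+1)L\le\tau\le(\ell+6)L$. The current layers are consecutive, and all their hubs rest. By~\eqref{eq:length}, layer $\ell(a)$ is current whenever $\tau$ lies in the interval $[a,b]$ of some agent.

By Lemma~\ref{lem:filter}, all copies of a gate in a current layer have the same label. Hence this layer holds a well-defined string $x^\ell$, and it computes $\sigma(x^\ell)$, $p(x^\ell)$, and $p(\sigma(x^\ell))$ correctly. If layer $\ell-1$ is current too, then $x^\ell=\sigma(x^{\ell-1})$ when $8$ divides $\ell$, and $x^\ell=x^{\ell-1}$ otherwise. It follows that all current layers that display an index $\lambda$ output the same number for it, which we denote by $P_\lambda$. If $P_{\lambda-1}$ and $P_\lambda$ are both defined, then some current layer $\ell$ displays both indices, so that
\begin{equation}
\label{eq:increase}
P_{\lambda-1}=p(x^\ell)\qquad\text{and}\qquad P_\lambda=p(\sigma(x^\ell)).
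\end{equation}

\begin{lemma}
\label{lem:counter}
Consider an agent with midpoint $\gamma$, where $\gamma<\tau<\gamma+T$. Then $P_{\lambda(\gamma)}$ is defined, and if she rests, she stores this number. If moreover $\tau\notin\{\gamma+4L,\gamma+4L+1\}$, then other agents hold exactly those goods of her counter registers whose labels differ from the corresponding bits of $P_{\lambda(\gamma)}$.
\end{lemma}

\begin{proof}
Let $c\in\{0,1\}$ satisfy $\tau\ne\gamma+4L+c$. Among the counter doors with parameters $\gamma$ and $c$, either all early doors work and all late doors rest, or the reverse. The sources of the working doors lie in a current layer and display index $\lambda(\gamma)$. Hence, in port $c$ of the $j$th counter register, these doors hold exactly the good whose label differs from bit $j$ of $P_{\lambda(\gamma)}$. Apart from counter doors with these parameters, only the owner finds the goods of this port relevant.

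At least one $c$ qualifies, which determines the class that a resting owner holds. Under the additional assumption, both values of $c$ qualify.
\end{proof}

\begin{lemma}
\label{lem:enabled}
Each register of an enabled agent has a class such that other agents hold all goods outside this class. They hold no good of this class, except possibly for the main register of a hub with base $s=\tau$.
\end{lemma}

\begin{proof}
For counter registers, apply Lemma~\ref{lem:counter} to the midpoint $\gamma$ or to $\gamma-T$, using $0<|\tau-\gamma|\le2L+1$. Now consider the main register of an enabled hub with base $s$, so that $\tau\in\{s,s+6\}$.

If $\tau=s$, then clock $s$ works and holds three of the four permits. Every resting keeper holds a permit, so at least three keepers work and hold their classes.

If $\tau=s+6$, then the keepers and the doors of the late filter rest, and by~\eqref{eq:quiet}, so do all agents who read from this hub. All doors of the bulk filters and of the early filter work. Their sources rest and are either in the preceding layer or earlier in the same layer. By the second part of Lemma~\ref{lem:filter}, the copies of each input gate therefore have the same output. By its first part, all eight filters leave out the same label, and together they cover all ports.
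\end{proof}

\begin{lemma}
\label{lem:safe}
The system is safe.
\end{lemma}

\begin{proof}
At most one token is free. A set in (F1) meets both control sets of an agent, and she holds one of them entirely.

If the control set of an agent's rest mode is free, then she works, and each of her inputs is held by her or by a hub. So no set in (F2) is free.

If the control set of her work mode is free, then she rests and is enabled. She holds one class of each of her registers, and by Lemma~\ref{lem:enabled}, other agents hold the other classes. If she is a clock, then $\tau$ is an integer, and no token is free. So no set in (F3) is free.

Finally, if a set in (F4) were free, the agent would be enabled while two differently labeled goods of one of her registers are free. This contradicts Lemma~\ref{lem:enabled}.
\end{proof}

\subsection{Envy Towards the Charity}
\label{sec:progress}

\begin{lemma}
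\label{lem:progress}
Consider a configuration in which no current layer holds a local optimum. Then some agent has a standard bundle that consists of free goods and has a higher score than the bundle that she holds.
\end{lemma}

\begin{proof}
We select an agent by the first of the following rules that applies.
\begin{enumerate}
\item[(R1)] If $\tau=t+\frac12$, select clock $t$.
\item[(R2)] Select a working ordinary agent with $b=\tau$.
\item[(R3)] Select a resting ordinary agent who either is not a keeper and has $a=\tau$, or is a keeper with $\tau\in\{s-1,s\}$ whose class is not held by her hub.
\item[(R4)] Select clock $\tau+1$.
\end{enumerate}
In each case, $\tau$ lies in the interval $[a,b]$ of the selected agent. We show that a standard bundle of her other mode is free, and then compare the scores.

Under (R1) and (R2), the agent works and is enabled. By Lemma~\ref{lem:enabled}, one class of each of her registers is free. If she is a keeper, then $\tau=s+3$, so clock $s$ rests, and the other keepers hold at most three permits. Thus a standard bundle of her rest mode is free.

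Under (R3) and (R4), the agent rests and $\tau$ is an integer. We examine the three parts of a standard bundle of her work mode.

\emph{Control set.} Under (R3), the agent is enabled. Under (R4), we must show that no agent is in a mode that conflicts with the work mode of clock $\tau+1$. The only working clock is $\tau$. As (R2) does not apply, every working ordinary agent has $a\le\tau<b$, and so causes no conflict. A resting ordinary agent could cause a conflict only by being a non-keeper with $a=\tau$ or a keeper with $s=\tau$. In the first case, (R3) would apply to her. In the second case, (R3) would apply to her hub if the hub rests, and to the keeper herself otherwise.

\emph{Inputs.} Consider a hub from which the agent reads. By~\eqref{eq:quiet}, this hub, her keepers, and the doors of her bulk filters all rest. The ports that the agent reads belong to neither the early nor the late filter, and any other agent who reads them has an interval disjoint from $[a,b]$. Hence all goods of these ports are free, except those bearing the label of the hub. If the agent is a keeper, her class is free as well: her hub does not hold it, and at times $s-1$ and $s$ all filter doors and readers of that hub rest.

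\emph{Pool.} Suppose that the agent is a base clock $s$, so that $\tau=s-1$. As (R3) does not apply, the three keepers whose classes are not held by the hub work, and so three permits are free. It remains to consider a closed door with $a=\tau$.
\begin{itemize}
\item Let her be an early counter door, so that $\tau=\gamma$ for her parameter $\gamma$. All agents with midpoint $\gamma$ work, and the late door with the same pool rests because (R2) does not apply. Hence the pool is free.
\item Let her be a late counter door $(\gamma,j,c,e)$. The early door with the same pool rests because (R2) does not apply. Her source is in a current layer, so being closed means that bit $j$ of $P_{\lambda(\gamma)}$ is not $e$. By Lemma~\ref{lem:counter}, no agent with midpoint $\gamma$ holds a good of the pool, which is therefore free.
\item Let her belong to a filter whose sources have outputs $\alpha$ and $\beta$. An outer door needs the goods of the filter's ports labeled $(0,1-\beta)$ or $(1,1-\beta)$, and an inner door can use those labeled $(1-\alpha,\beta)$. No other door of the filter holds these goods: when an outer door starts, the inner doors rest, and when an inner door starts, only the closed outer door holds pool goods. Outside the filter, only the hub could hold goods of these ports, since her keepers, the readers of these ports, and the doors of any other filter with one of these ports all rest at time $a$. For a bulk or early filter, the hub works. For the late filter, her label is $(\alpha,\beta)$ by Lemma~\ref{lem:filter}. In both cases, the required goods are free.
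\end{itemize}

Now let $\gamma$ be the midpoint of the selected agent, and let $\lambda:=\lambda(a)$. Apart from the bonus, her standard bundle in the work mode has score $2P_\lambda$. Under (R1) and (R2), we have $\gamma<\tau$, so by Lemma~\ref{lem:counter}, the free bundle of her rest mode stores $P_{\lambda(\gamma)}$. Under (R3) and (R4), we have $\gamma-T<\tau<\gamma$, so she currently stores $P_{\lambda(\gamma)-1}$. Passing to the free bundle thus changes her score as follows:
\[
\begin{array}{c|cc}
 & \text{(R1), (R2)} & \text{(R3), (R4)}\\ \hline
\lambda(\gamma)=\lambda & 2P_\lambda\ \to\ 2P_\lambda+1 & 2P_{\lambda-1}+1\ \to\ 2P_\lambda\\
\lambda(\gamma)=\lambda+1 & 2P_\lambda+1\ \to\ 2P_{\lambda+1} & 2P_\lambda\ \to\ 2P_\lambda+1
\end{array}
\]
Since no current layer holds a local optimum, \eqref{eq:increase} shows that the integers $P_\lambda$ increase strictly with $\lambda$ wherever they are defined. Hence the score increases in all four cases.
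\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We still need a starting configuration.

\begin{lemma}
\label{lem:start}
A configuration $\cX^0$ with time $\tau_0:=7L+\frac52$, in which every current layer holds $0^d$, can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let an agent work if and only if $\tau_0$ lies in her interval modulo $T$. Then no two agents are in conflicting modes. All hubs, keepers, base clocks, and doors of bulk filters rest. The only filters with working doors are the early filters of layers $4,5,6$ and the late filters of layers $1,\dots,4$, and in each of them all four doors work.

Give the first $d$ gates of every layer the label $(0,0)$, and label the other gates by evaluating the layer on $0^d$. In layers $1,\dots,7$, the label of every hub is then the pair of outputs of her input gates. The current layers are $2,\dots,6$, and they display $P_{-1}=p(0^d)$ and $P_0=p(\sigma(0^d))$. A resting agent with midpoint $\gamma$, where $\gamma<\tau_0<\gamma+T$, has $\lambda(\gamma)\in\{-1,0\}$, and we let her store $P_{\lambda(\gamma)}$. We give each agent a corresponding standard bundle, with distinct tokens and permits, and with the pool goods of the filters chosen as in Lemma~\ref{lem:filter}.

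These bundles are disjoint. In a main register, the working readers and filters use different ports and avoid the label of the hub. In a counter register, each good is in the pool of exactly one working door, who takes it only if its label differs from the corresponding bit of $P_{\lambda(\gamma)}$. As standard bundles are acceptable, we have a configuration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in PLS follows from Proposition~\ref{prop:member}. For hardness, build the system of Section~\ref{sec:construction}. Add polynomially many goods that are relevant to nobody, so that $m^{-\xi}\le\varepsilon=1/(6k^2\theta)$. By Lemmas~\ref{lem:safe} and~\ref{lem:start}, we can apply Lemma~\ref{lem:watchers} and obtain an instance with an allocation $\cX$ that is FEFx between agents.

Let $\cA$ be an FEFx allocation with $v_i(A_i)\ge(1-m^{-\xi})v_i(X_i)$ for all $i$. By Lemma~\ref{lem:watchers}(c), it induces a configuration whose free goods form the charity. Suppose that no current layer holds a local optimum. By Lemmas~\ref{lem:standard}, \ref{lem:progress}, and~\ref{lem:watchers}(a), some agent then prefers a set of $k$ goods in the charity to her bundle. This set is a proper subset of the charity, which also contains a key of every other agent of the system. This contradicts FEFx. Hence one of the at most six current layers holds a local optimum, and we can find it in polynomial time.

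It remains to verify (i). Let $g^*$ be the free token of $\cX^0$, and suppose that some agent prefers to her bundle a feasible subset $Y$ of the charity of $\cX$ with $g^*\notin Y$. By Lemma~\ref{lem:watchers}(b), she belongs to the system. By Lemma~\ref{lem:watchers}(a) and safety, $Y$ is acceptable to her. Lemma~\ref{lem:modes} then shows that she is enabled, and that she is not a working clock, as $Y$ has no token. But at time $\tau_0$, only the two working clocks are enabled. Therefore $\cX$ is FEFx in the instance without $g^*$.
\end{proof}

\section{Consequences for Algorithms}
\label{sec:consequences}

Because the analysis above describes all configurations, it also bounds the length of every path between them.

\begin{theorem}
\label{thm:long}
For every $d\ge2$, there is an instance of size polynomial in $d$, with additive valuations and a common cardinality constraint, and an allocation $\cX$ that is FEFx between agents and has the following property. Let $\cX=\cA^0,\cA^1,\dots,\cA^r$ be allocations that are FEFx between agents and dominate $\cX$, such that consecutive allocations differ in the bundle of only one agent. If $\cA^r$ is FEFx, then $r\ge2^d-1$.
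\end{theorem}

\begin{proof}
Identify strings with integers, and apply the reduction to $\sigma(x):=\min\{x+1,2^d-1\}$ and $p(x):=x$. The only local optimum is $2^d-1$. By Lemma~\ref{lem:watchers}(c), each $\cA^i$ induces a configuration; let $y_i$ be the largest string held by one of its current layers. Then $y_0=0$, and $y_r=2^d-1$ by the proof of Theorem~\ref{thm:main}.

At most one current layer has a number divisible by $8$, so the strings of the current layers of a configuration differ by at most one. Changing one bundle changes the time by at most $\frac12$. Hence at least four layers are current in both $\cA^i$ and $\cA^{i+1}$, and in one of them no hub changes her bundle. If this layer holds $x$, then both $y_i$ and $y_{i+1}$ lie in $\{x,x+1\}$. Thus $y_{i+1}\le y_i+1$ for all $i$.
\end{proof}

In particular, when the exchange procedure of \citet{barman2023gap} is started from this allocation, it takes exponentially many steps, however the envied subsets and their recipients are chosen. The bound of \citet{lim2026fef1} on the number of updates, which holds from every starting allocation that is FEFx between agents, therefore has no counterpart for exact FEFx. Their dependence on the accuracy cannot be improved exponentially either.

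\begin{corollary}
\label{cor:accuracy}
Consider additive valuations and a common cardinality constraint. Suppose that, given $\eta>0$ and an allocation $\cX$ that is FEFx between agents, a $(1-\eta)$-FEFx allocation dominating $\cX$ can be computed in time polynomial in the input length and $\log(1/\eta)$. Then every problem in PLS can be solved in polynomial time.
\end{corollary}

\begin{proof}
Let $\eta:=1/(1+\max_iv_i(M))$. Then $(1-\eta)v_i(Y)>v_i(Y)-1$ for every $i$ and $Y$. As values are integers, a $(1-\eta)$-FEFx allocation is FEFx, and Theorem~\ref{thm:main} applies.
\end{proof}

Finally, Theorem~\ref{thm:main} determines the complexity of the problem for several broader classes of constraints.

\begin{corollary}
\label{cor:classes}
For additive valuations, \Restore{} is PLS-complete under each of the following:
\begin{enumerate}
\item[(a)] generalized assignment constraints with integer sizes and budgets written in unary;
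\item[(b)] matroid constraints, for any class of matroids that has a polynomial-time independence test and includes the uniform matroids, specified by their rank;
\item[(c)] intersections of two matroids from such a class.
\end{enumerate}
\end{corollary}

\begin{proof}
Each class includes common cardinality constraints. Proposition~\ref{prop:member} applies because $\OPT_i$ can be evaluated by dynamic programming, by the greedy algorithm, and by weighted matroid intersection, respectively.
\end{proof}

\section{Conclusion}

We have shown that restoring FEFx without lowering any utility is PLS-complete for additive valuations under a common cardinality constraint, and that doing so by single-agent updates that preserve FEFx between agents can take exponentially many steps. Since the same task is tractable for FEF1 and for approximate FEFx, exact FEFx is separated from these notions even where each agent's own optimization problem is solved by sorting.

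The main remaining question is that of \citet{barman2023gap}: can some FEFx allocation be computed in polynomial time under matroid constraints? In our reduction, the utility guarantee is what stops the guards from taking the prizes and the watchers from taking their forbidden sets, so a hardness proof without a starting allocation would need a different mechanism. It is also natural to ask whether restoration remains hard for additive valuations without any constraint; both our guards and our doors rely on the bound $k$. Lastly, for fixed $k$ each agent has only polynomially many possible utilities and the problem is easy, but our construction says nothing about a fixed number of agents.

\end{document}
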